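# The proximal iteratively reweighted algorithm with periodic smoothing recovers low-rank matrices under restricted isometry of optimal order

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal iteratively reweighted algorithm of Ma and Ren for the smoothed Schatten-$p$ problem is known to have stationary limit points. This paper proves that, with suitable parameters, it finds the unknown matrix. Suppose that the measurement map has restricted isometry constant at most $\delta<1$ at order $C(\delta)r$. We use a constant step size and a smoothing parameter that starts large, decays geometrically and is briefly raised at regular intervals. The penalty parameter is tied to the smoothing parameter. From any starting point, the iterates then approach any target of rank at most $r$ at a linear rate, down to the noise level. The constants are independent of $p\in[0,1]$, of the dimensions and of the condition number $\kappa$ of the target. For fixed $0<p<1$, order $O(r\log 2\kappa)$ suffices for purely geometric decay. Order $O(r\kappa^2)$ suffices for constant parameters, given a zero start and small noise, up to a bias that can be made arbitrarily small. The main tool is an entropy inequality that bounds the effective rank of the iterates by the variation of the gradients.

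**Keywords:** low-rank matrix recovery; Schatten-$p$ quasi-norm; iteratively reweighted least squares; restricted isometry property; global convergence

## 1 Introduction

Recovering a low-rank matrix from few linear measurements is a basic task in collaborative filtering, imaging and system identification. One observes $b=A(X^\star)+e$, where $A:\mathbb R^{m\times n}\to\mathbb R^P$ is linear, $n\le m$, $X^\star$ has rank at most $r$, and $e$ is noise. For $e=0$ the ideal estimator solves

$$\min_X \operatorname{rank}(X)\quad\text{s.t.}\quad A(X)=b. \tag{1.1}$$

This problem is NP-hard. Its convex relaxation

$$\min_X \|X\|_*\quad\text{s.t.}\quad A(X)=b \tag{1.2}$$

is exact when $A$ has a suitable restricted isometry property (RIP) of order $O(r)$ [2, 3]. The Schatten-$p$ problem

$$\min_X \sum_i\sigma_i(X)^p\quad\text{s.t.}\quad A(X)=b,\qquad 0<p<1, \tag{1.3}$$

is closer to (1.1), and its global minimizers recover $X^\star$ under weaker conditions [4, 5]. Those results do not say how to find a global minimizer. For computation, and to allow for noise, Lai *et al.* [6] used the smoothed model

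$$\min_X\ \tau\operatorname{tr}\big((X^TX+\varepsilon I)^{p/2}\big)+f(X),\qquad f(X)=\tfrac12\|A(X)-b\|_2^2. \tag{1.4}$$

Ma and Ren [1] proposed a proximal iteratively reweighted algorithm for (1.4). In closed form it reads

$$X_{k+1}=\Big(X_k-\frac1\rho\nabla f(X_k)\Big)\Big(I+\frac{p\tau}{\rho}(X_k^TX_k+\varepsilon I)^{p/2-1}\Big)^{-1}. \tag{1.5}$$

They showed that the objective decreases and that limit points are stationary. Their analysis does not relate the iterates to $X^\star$.

The same gap appears for other reweighted least squares methods. In the convex case $p=1$, global convergence was proved in [7, 8], and a global linear rate was obtained recently by Kümmerle, Masak and Stöger [9]. For $p<1$, the guarantees we know give stationarity [1, 8], error bounds that involve the unknown tail of the limit [6], or convergence from a neighborhood of the solution [10–12]. Recent proximal methods for the unsmoothed problem also stop at stationarity [13].

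Continuation methods have global guarantees for convex penalties [14, 15]. The theory for nonconvex penalties in [16, 17] requires their concavity to be dominated by the restricted curvature of $f$. For a smoothed $\ell_0$ penalty, Mohimani *et al.* [18] proved global convergence under an RIP whose order is the sparsity multiplied by a factor of order $\|A\|^2$. In the matrix setting with Gaussian measurements, that factor is about $mn/P$.

This paper proves recovery for the iteration (1.5) itself, without truncation or spectral initialization. Let $L=\|A\|^2$, and let $\kappa$ be the ratio of the extreme nonzero singular values of $X^\star$. We tie $\tau$ to $\varepsilon$ by $p\tau\varepsilon^{p/2-1}=\rho/4$. For any fixed RIP constant $\delta<1$ we obtain the following results.

| Choice of $\varepsilon$ | Range of $p$ | RIP order | Start | Result |
|---|---|---|---|---|
| geometric decay, raised periodically | $0\le p\le1$ | $C(\delta)\,r$ | arbitrary, $\varepsilon_0$ large | Theorem 3.4 |
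| geometric decay | $0<p<1$ | $C(p,\delta)\,r\log 2\kappa$ | arbitrary, $\varepsilon_0$ large | Theorem 3.6 |
| constant, as in [1] | $0<p<1$ | $C(p,\delta)\,r\kappa^2$ | $X_0=0$ | Theorem 3.7 |

The value $p=0$ stands for the log-determinant penalty. In the first two rows, with $\rho$ of order $L$, the error bound is halved every $O(L)$ steps until the noise level is reached. The third row needs small noise and a large enough $\rho$, and it leaves a bias that tends to zero as $\rho\to\infty$.

The order in the first row is optimal up to a constant, since uniform recovery requires that no nonzero matrix of rank at most $2r$ lie in $\ker A$. It matches the order known for (1.2) and for singular value projection [19]; we do not claim a smaller constant. To our knowledge, no earlier result shows that a nonconvex reweighted least squares iteration recovers all matrices of rank $r$ under an RIP of order $O(r)$ alone.

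The difficulty is that the iterates typically have full rank. Moreover, for $p<1$ the penalty has negative curvature of order $L$, whereas the restricted curvature of $f$ is of order one. We therefore control the number of large singular values along the trajectory. Lemma 3.1 bounds its growth in terms of the gradients, with no assumption on $A$. It is a discrete matrix analogue of the entropy inequalities of Novick-Cohen and Pego [20] and Plotnikov [21] for forward-backward diffusion. The summation over dyadic scales in Theorem 3.6 is in the spirit of Zhang's analysis of orthogonal matching pursuit [22].

Section 2 fixes the notation and gives two preliminary lemmas. Section 3 contains the algorithm and the main results, and Section 4 concludes.

## 2 Preliminaries

Throughout, $X^\star\neq0$ has rank at most $r\le n$, $L$ is the largest eigenvalue of $A^*A$, $\rho\ge L$, and $\gamma=\rho/4$. For a positive integer $R$ and $\delta\in(0,1)$, we say that $A$ has RIP$(R,\delta)$ if

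$$(1-\delta)\|Z\|_F^2\le\|A(Z)\|_2^2\le(1+\delta)\|Z\|_F^2\quad\text{whenever } \operatorname{rank}Z\le R. \tag{2.1}$$

Then $L\ge1-\delta$, so $\rho$ and $\gamma$ are bounded below. We use this without further comment.

The parameters of (1.4) are described by a single *level* $\lambda>0$:

$$\varepsilon=\frac{2\lambda^2}{\gamma^2},\qquad \tau=\frac{\gamma}{p}\,\varepsilon^{1-p/2}. \tag{2.2}$$

Put

$$w(s)=(1+s^2/2)^{p/2-1},\qquad g(s)=sw(s),\qquad W(Z)=(I+Z^TZ/2)^{p/2-1}.$$

Up to an additive constant, the objective of (1.4) is

$$F_\lambda(X)=f(X)+\sum_i\varphi_\lambda(\sigma_i(X)),\qquad \varphi_\lambda(x)=\lambda\int_0^x g(\gamma t/\lambda)\,dt, \tag{2.3}$$

and the step (1.5) at level $\lambda$ is

$$X_+=\big(X-\rho^{-1}\nabla f(X)\big)\big(I+\tfrac14W(\gamma X/\lambda)\big)^{-1}. \tag{2.4}$$

Formulas (2.3) and (2.4) make sense for all $p\in[0,1]$. For $p=0$ the penalty is $\frac{\gamma\varepsilon}{2}\log\det(I+X^TX/\varepsilon)$.

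We have $g'(s)=(1+s^2/2)^{p/2-2}\big(1-(1-p)s^2/2\big)$. For $s>0$ and $0<q\le1$,

$$\begin{gathered}0\le g(s)\le2\min\{1,s^{p-1}\},\qquad |g'(s)|\le1,\qquad q^2w(s)\le w(s/q)\le w(s),\\ w\ge\tfrac23\quad\text{and}\quad g'\ge\tfrac29\quad\text{on }[0,1].\end{gathered} \tag{2.5}$$

Since $w$ decreases on $[0,\infty)$,

$$\tfrac12x\varphi_\lambda'(x)\le\varphi_\lambda(x)\le\tfrac12\gamma x^2. \tag{2.6}$$

We also need the bound

$$\varphi_\lambda(x)\le\Lambda\big(x\varphi_\lambda'(x)+x^2+\vartheta\lambda^2\mathbf 1_{\{|x|>\lambda/\gamma\}}\big). \tag{2.7}$$

It holds with either of two choices.

(a) $(\Lambda,\vartheta)=(1/p,0)$, if $p>0$. Indeed, $sg(s)\ge2\big((1+s^2/2)^{p/2}-1\big)=p\int_0^sg$.

(b) $(\Lambda,\vartheta)=(4,\gamma^{-2/3})$, for every $p\in[0,1]$. For $p\ge1/2$ this follows from (a). For $|x|\le\lambda/\gamma$ it follows from (2.5) and (2.6). For $p<1/2$ we have $g(s)\le2s^{-1/2}$, so $\varphi_\lambda(x)\le4(x^2)^{1/4}(\vartheta\lambda^2)^{3/4}$, which covers the remaining case.

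Unless stated otherwise, constants depend only on $\delta$ and $\Lambda$. The letter $C$ may change from line to line.

Let $N_s(Z)$ be the number of singular values of $Z$ larger than $s$. We call $N_{\lambda/\gamma}(X)$ the *effective rank* of $X$ at level $\lambda$. Define the norm

$$\|G\|_{(R)}=\max\Big\{\Big(\sum_{i\le R}\sigma_i(G)^2\Big)^{1/2},\ \rho^{-1/2}\|G\|_F\Big\}.$$

Under (2.1),

$$\begin{gathered}\|A^*y\|_{(R)}\le\sqrt2\|y\|_2,\qquad |\langle G,Z\rangle|\le\|G\|_{(R)}\|Z\|_F\ \text{ if }\operatorname{rank}Z\le R,\\ N_{0.1}(G)\le100\|G\|_{(R)}^2\ \text{ if }100\|G\|_{(R)}^2<R.\end{gathered} \tag{2.8}$$

The *noise level* is any number $\nu\ge\|A^*e\|_{(R)}$, for example $\nu=\sqrt2\|e\|_2$.

For an odd function $h$ and a singular value decomposition (SVD) $Z=\sum_ix_iu_iv_i^T$, write $h(Z)=\sum_ih(x_i)u_iv_i^T$. Thus $\nabla F_\lambda(X)=\nabla f(X)+\lambda g(\gamma X/\lambda)$.

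**Lemma 2.1** (cf. [1, Theorem 3.3]) *The step (2.4) satisfies*

$$F_\lambda(X_+)\le F_\lambda(X)-\frac1{4\rho}\|\nabla F_\lambda(X)\|_F^2.$$

*Proof* Put $V=X_+-X$ and $W=W(\gamma X/\lambda)$, so that $\nabla F_\lambda(X)=-V(\rho I+\gamma W)$. The penalty is concave in $X^TX$. Hence

$$F_\lambda(X_+)-F_\lambda(X)\le\langle\nabla F_\lambda(X),V\rangle+\tfrac\gamma2\langle VW,V\rangle+\tfrac L2\|V\|_F^2\le-\tfrac\rho2\|V\|_F^2.$$

Finally, $\|\nabla F_\lambda(X)\|_F\le\frac54\rho\|V\|_F$. □

The next lemma lifts scalar inequalities to matrices. The device is standard; see [23] for its use in Lipschitz estimates.

Given $Z,Y\in\mathbb R^{m\times n}$, append zero columns to make them square, and take full SVDs $Z=\sum_ix_iu_iv_i^T$ and $Y=\sum_jy_j\bar u_j\bar v_j^T$. Set

$$s_{ij}=\tfrac12(v_i^T\bar v_j+u_i^T\bar u_j),\qquad t_{ij}=\tfrac12(v_i^T\bar v_j-u_i^T\bar u_j).$$

The *coupling* of $Z$ and $Y$ is the measure $\pi$ on $\mathbb R^2$ that puts mass $s_{ij}^2$ at $(x_i,y_j)$ and mass $t_{ij}^2$ at $(x_i,-y_j)$.

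**Lemma 2.2** *All row and column sums of $(s_{ij}t_{ij})$ vanish. If $h_1,h_2$ are odd and $\psi$ is even with $\psi(0)=0$, then*

$$\langle h_1(Z),h_2(Y)\rangle=\int h_1(x)h_2(y)\,d\pi,\qquad\sum_i\psi(x_i)=\int\psi(x)\,d\pi,\qquad\sum_j\psi(y_j)=\int\psi(y)\,d\pi.$$

*In particular, $\|h_1(Z)-h_2(Y)\|_F^2=\int(h_1(x)-h_2(y))^2\,d\pi$. The map $Z\mapsto h(Z)$ inherits the Lipschitz constant of $h$, and it is monotone when $h$ is nondecreasing.*

*Proof* The matrices $(s_{ij}\pm t_{ij})$ are orthogonal. So along any row or column, $s_{ij}^2+t_{ij}^2$ sums to one and $s_{ij}t_{ij}$ sums to zero. Also $s_{ij}^2-t_{ij}^2=(u_i^T\bar u_j)(v_i^T\bar v_j)$. These facts give the three identities, and the other statements follow by expanding products. □

## 3 Main results

Suppose that $X_{k+1}$ is obtained from $X_k$ by a step at level $\lambda_k$, and that $\lambda_{k+1}=q\lambda_k$. Put

$$Z_k=\gamma X_k/\lambda_k,\qquad G_k=-\nabla f(X_k)/\lambda_k,\qquad r_k=N_1(Z_k).$$

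Thus $r_k$ is the effective rank of $X_k$ at level $\lambda_k$. The triple $(Z,Y,G)=(Z_k,Z_{k+1},G_k)$ satisfies

$$qY\big(4I+W(Z)\big)=4Z+G. \tag{3.1}$$

For $q\in[0.99,1]$ define

$$\chi(s)=\operatorname{sign}(s)\,(1-s^{-2})_+,\qquad\tilde w=qw-4(1-q),$$

$$\xi(s)=\int_0^su\,\tilde w(u)\chi'(u)\,du,\qquad\Xi(Z)=\sum_i\xi(\sigma_i(Z)).$$

Both $\chi$ and $\xi$ vanish on $[-1,1]$. For $u>1$ we have $\chi'(u)=2u^{-3}$ and $1/(2u)\le g(u)\le2$. So for $s\ge1$,

$$\xi(s)\ge\big(q/3-8(1-q)\big)(1-1/s)\ge\tfrac14(1-1/s).$$

It follows that

$$\tfrac18\chi(s)\le\xi(s)\le2\chi(s)\qquad(s\ge0). \tag{3.2}$$

Thus $\Xi$ is a soft count of the singular values above one.

**Lemma 3.1** *Let $q\in[0.99,1]$, and let $Z,Y,G$ be any matrices satisfying (3.1). Then*

$$\Xi(Y)-\Xi(Z)\le\langle G,\chi(Y)-\chi(Z)\rangle-\tfrac1{16}\|\chi(Y)-\chi(Z)\|_F^2, \tag{3.3}$$

$$N_1(Y)\le N_{1.1}(Z)+N_{0.1}(G). \tag{3.4}$$

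*Proof* Let $\pi$ be the coupling of $Z$ and $Y$, and put $D(x,y)=(y-x)(\chi(y)-\chi(x))\ge0$. The function $u\tilde w(u)$ has derivative at most one, and $\tilde w\ge-0.04$. Hence, for all real $x,y$,

$$\begin{aligned}\xi(y)-\xi(x)&\le x\tilde w(x)(\chi(y)-\chi(x))+D(x,y)\\&\le y\tilde w(x)(\chi(y)-\chi(x))+1.04\,D(x,y).\end{aligned} \tag{3.5}$$

With $\tilde W=qW(Z)-4(1-q)I$, equation (3.1) becomes $G=4(Y-Z)+Y\tilde W$. Put $\zeta(u)=u\chi(u)$. Expanding in singular vectors gives

$$\begin{aligned}\langle Y\tilde W,\chi(Y)-\chi(Z)\rangle&=\sum_{i,j}\tilde w(x_i)y_j\big[\chi(y_j)(s_{ij}+t_{ij})^2-\chi(x_i)(s_{ij}^2-t_{ij}^2)\big]\\&=\int y\tilde w(x)(\chi(y)-\chi(x))\,d\pi+2\sum_{i,j}s_{ij}t_{ij}\,\tilde w(x_i)\zeta(y_j).\end{aligned}$$

The last sum arises because the weight acts on one side only. By Lemma 2.2, it is unchanged if a function of $x_i$ alone or of $y_j$ alone is added to $\tilde w(x_i)\zeta(y_j)$. We may therefore replace this product by $\mathcal I(x_i,y_j)$, where

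$$\mathcal I(x,y)=\int_x^y\big(\tilde w(x)-\tilde w(u)\big)\zeta'(u)\,du.$$

We claim that, for $x,y\ge0$,

$$\mathcal I(x,y)^2\le8(y^2-x^2)\big(\chi(y)^2-\chi(x)^2\big)=8D(x,y)D(x,-y). \tag{3.6}$$

Let $\alpha_1\le\alpha_2$ be the numbers $x,y$ in order, and put $l_i=\max\{\alpha_i,1\}$. Since $0\le\zeta'(u)\le2\cdot\mathbf 1_{\{u>1\}}$ for $u\ge0$,

$$|\mathcal I(x,y)|\le2(l_2-l_1)\big(w(\alpha_1)-w(\alpha_2)\big).$$

Next, $w(\alpha_2)/w(\alpha_1)\ge(2+\alpha_1^2)/(2+\alpha_2^2)$ and $w(\alpha_1)^2\le2/(2+\alpha_1^2)$. Therefore

$$\big(w(\alpha_1)-w(\alpha_2)\big)^2\le\frac2{2+\alpha_1^2}\cdot\frac{\alpha_2^2-\alpha_1^2}{2+\alpha_2^2}\le\frac{2(\alpha_2^2-\alpha_1^2)}{l_1^2l_2^2}.$$

Finally,

$$\chi(\alpha_2)^2-\chi(\alpha_1)^2\ge\chi(l_2)\big(\chi(l_2)-\chi(l_1)\big)=\frac{(l_2^2-1)(l_2^2-l_1^2)}{l_1^2l_2^4}\ge\frac{(l_2-l_1)^2}{l_1^2l_2^2}.$$

These three estimates prove (3.6). The arithmetic-geometric mean inequality now gives

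$$\Big|2\sum_{i,j}s_{ij}t_{ij}\,\mathcal I(x_i,y_j)\Big|\le\sqrt8\int D\,d\pi.$$

Integrating (3.5) and using $\int D\,d\pi=\langle Y-Z,\chi(Y)-\chi(Z)\rangle$, we obtain

$$\Xi(Y)-\Xi(Z)\le\langle G,\chi(Y)-\chi(Z)\rangle-(4-1.04-\sqrt8)\int D\,d\pi.$$

The coefficient in parentheses exceeds $1/8$. Since $\chi$ is $2$-Lipschitz, $D(x,y)\ge\frac12(\chi(y)-\chi(x))^2$. This proves (3.3).

For (3.4), write $qY=4Z(4I+W(Z))^{-1}+G(4I+W(Z))^{-1}$. The increasing function $4s/(4+w(s))$ is below $0.96$ at $s=1.1$. By Weyl's inequality, $qY$ has at most $N_{1.1}(Z)+N_{0.1}(G)$ singular values above $0.96+0.025$, which is less than $q$. □

The next lemma describes $F_\lambda$ on matrices of moderate effective rank. Write $\sigma_i^\star=\sigma_i(X^\star)$ and $\Delta_\lambda(X)=F_\lambda(X)-F_\lambda(X^\star)$. For a constant $M$, put

$$\beta(\lambda)^2=\nu^2+\vartheta R\lambda^2+\lambda^2\sum_i\omega(\sigma_i^\star/\lambda),\qquad\omega(t)=\begin{cases}t,&0\le t\le M,\\(\gamma t)^{2p-2},&t>M.\end{cases} \tag{3.7}$$

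**Lemma 3.2** *There are constants $M\ge8/(1-\delta)$, $C_1$ and $C_2\ge1/(1-\delta)$ with the following property. Let $A$ have RIP$(R,\delta)$, let $N_{\lambda/\gamma}(X)+r\le R$, and let $\beta\ge\beta(\lambda)$. Put $E=X-X^\star$ and $H=\Delta_\lambda(X)+C_1\beta^2$. Let $B$ be the part of the SVD of $X$ with singular values at most $\lambda/\gamma$. Then*

$$\|E\|_F^2+\|A(E)\|_2^2+\gamma\|B\|_F^2\le C_2H, \tag{3.8}$$

$$H\le C_2\big(\|\nabla F_\lambda(X)\|_F^2+\beta^2\big), \tag{3.9}$$

$$\Delta_{q\lambda}(X)\le\Delta_\lambda(X)+C_2(1-q)H\qquad(0<q\le1). \tag{3.10}$$

*Proof* Write $\varphi=\varphi_\lambda$. Let $\eta\in(0,1)$ be chosen below, and set $M=6/\eta+8/(1-\delta)$. For real $x,y$ put

$$u=x\varphi'(x)\mathbf 1_{\{|y|\le M\lambda\}}\ge0,\qquad\mathcal E=\eta(x-y)^2+4\eta^{-1}\lambda^2\omega(|y|/\lambda).$$

We claim that

$$\varphi(x)-\varphi(y)\ge\tfrac12u-\mathcal E,\qquad\varphi'(x)(x-y)\ge u-\mathcal E,\qquad\gamma x^2\mathbf 1_{\{|x|\le\lambda/\gamma\}}\le2u+\mathcal E. \tag{3.11}$$

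If $|y|\le M\lambda$, this follows from (2.5) and (2.6), because $\varphi(y)$ and $|\varphi'(x)y|$ are at most $2\lambda|y|\le\mathcal E$. If $|y|>M\lambda$, all three left sides are at most $\mathcal E$ in absolute value, as the following two cases show.

- If $|x-y|\ge|y|/2$, then $|x|\le3|x-y|$. Each left side is bounded in absolute value by $3\lambda|x-y|\le\eta(x-y)^2$.
- If $|x-y|<|y|/2$, then $|x|>\lambda/\gamma$, so the third left side vanishes. Between $x$ and $y$ we have $|\varphi'|\le4\lambda\,\omega(|y|/\lambda)^{1/2}$, which bounds the other two.

Let $\pi$ be the coupling of $X$ and $X^\star$, and set

$$S=\|A(E)\|_2^2+\int u\,d\pi,\qquad T=\|E\|_F^2+\gamma\|B\|_F^2.$$

Then $\int\mathcal E\,d\pi\le\eta T+4\beta^2/\eta$. Since $E-B$ has rank at most $R$,

$$\|E\|_F\le(1-\delta)^{-1/2}\big(\|A(E)\|_2+\sqrt L\|B\|_F\big)+\|B\|_F,$$

$$|\langle A^*e,E\rangle|\le\nu\big(\|E-B\|_F+\sqrt\rho\|B\|_F\big).$$

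Combine these with the integral of the third inequality in (3.11). For some $C'\ge1$ depending only on $\delta$, we get

$$T\le C'(S+\eta T+\beta^2/\eta),\qquad|\langle A^*e,E\rangle|\le\eta T+C'\beta^2/\eta.$$

Choose $\eta=1/(16C')$. Then

$$T\le C(S+\beta^2),\qquad\int\mathcal E\,d\pi+|\langle A^*e,E\rangle|\le\tfrac14S+C\beta^2. \tag{3.12}$$

Now

$$\Delta_\lambda(X)=\tfrac12\|A(E)\|_2^2-\langle A^*e,E\rangle+\int(\varphi(x)-\varphi(y))\,d\pi\ge\tfrac14S-C\beta^2.$$

So $H\ge S/4+\beta^2$ for a suitable $C_1$, which gives (3.8).

For an upper bound on $H$, use (2.7) on $\{|y|\le M\lambda\}$, where $x^2\le2(x-y)^2+2M\lambda|y|$. Elsewhere use $\varphi(x)-\varphi(y)\le\mathcal E$. With (3.12) and $N_{\lambda/\gamma}(X)\le R$, this gives $H\le C(S+\beta^2)$. On the other hand,

$$\langle\nabla F_\lambda(X),E\rangle=\|A(E)\|_2^2-\langle A^*e,E\rangle+\int\varphi'(x)(x-y)\,d\pi\ge\tfrac34S-C\beta^2.$$

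Since $\|E\|_F^2\le C(S+\beta^2)$, we get $S\le C(\|\nabla F_\lambda(X)\|_F^2+\beta^2)$, and (3.9) follows.

Finally, let $\psi=\varphi_\lambda-\varphi_{q\lambda}$. By (2.5), $0\le\psi'\le2(1-q)\varphi'$ on $[0,\infty)$. Hence

$$\psi(y)-\psi(x)\le2(1-q)\big(\varphi(y)-\varphi(x)\big)_+\le2(1-q)\mathcal E.$$

Integrating and using (3.12) gives (3.10). □

The two lemmas close a loop. While the effective rank is small, Lemma 3.2 forces fast progress, which limits the variation of the gradients. Lemma 3.1 then keeps the effective rank small.

**Lemma 3.3** *There are constants $c_0,C_3,C_4>0$ with the following property. Put $q_0=1-c_0/\rho$ and let $q\in\{q_0,1\}$. Let $X_0,\dots,X_K$ be generated by (2.4) at the levels $\lambda_k=q^k\lambda_0$. Let $\beta_0,\dots,\beta_K$ be positive numbers with*

$$\beta_k\ge\beta(\lambda_k),\qquad q_0^2\beta_k\le\beta_{k+1}\le\beta_k,\qquad\Delta_{\lambda_0}(X_0)\le\beta_0^2. \tag{3.13}$$

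*Put $a_k=\beta_k/\lambda_k$ and $\mathcal A=\max_ka_k+\rho^{-1}\sum_{k=0}^Ka_k$. If $A$ has RIP$(R,\delta)$ with $R\ge C_3(r+r_0+\mathcal A^2)$, then for all $k\le K$,*

$$r_k\le R/4,\qquad H_k:=\Delta_{\lambda_k}(X_k)+C_1\beta_k^2\le C_4\beta_k^2.$$

*Proof* Take $C_3\ge4$ and $c_0\le(1-\delta)/100$, so that $r,r_0\le R/4$ and $q_0\ge0.99$. Assume that $r_j\le R/4$ for all $j\le k$. We prove the bound on $H_k$ and then, if $k<K$, that $r_{k+1}\le R/4$.

*Step 1: decay of the objective.* Put $\Theta_j=H_j/\beta_j^2\ge0$ and

$$v_j=\|\nabla F_{\lambda_j}(X_j)\|_F/\lambda_j=\|G_j-g(Z_j)\|_F.$$

For $j<k$, Lemma 3.2 applies to $X_{j+1}$ at both levels $\lambda_j$ and $\lambda_{j+1}$. By Lemma 2.1, (3.10) and (3.13),

$$\Theta_{j+1}\le q_0^{-4}\Big(1+\frac{C_2c_0}\rho\Big)\Big(\Theta_j-\frac{v_j^2}{4\rho a_j^2}\Big)\le\Big(1+\frac1{8C_2\rho}\Big)\Theta_j-\frac{v_j^2}{4\rho a_j^2}, \tag{3.14}$$

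provided that $c_0$ is small enough. This fixes $c_0$. By (3.9), $v_j^2/a_j^2\ge\Theta_j/C_2-1$, so

$$\Theta_{j+1}\le\Big(1-\frac1{8C_2\rho}\Big)\Theta_j+\frac1{4\rho}.$$

Hence $\Theta_j\le C_4:=\max\{1+C_1,2C_2\}$ for $j\le k$.

Write $G_j=A^*y_j+Q_j$, where $y_j=A(X^\star-X_j)/\lambda_j$ and $Q_j=A^*e/\lambda_j$. By (3.8) and (2.8),

$$\|y_j\|_2+\|Q_j\|_{(R)}+\|G_j\|_{(R)}\le Ca_j\qquad(j\le k). \tag{3.15}$$

Multiply (3.14) by $a_j$ and sum by parts, using $|a_{j+1}-a_j|\le Ca_j/\rho$. This gives $\rho^{-1}\sum_{j<k}v_j^2/a_j\le C\mathcal A$. Therefore

$$\rho^{-1}\sum_{j<k}v_j\le C\mathcal A,\qquad\rho^{-1}\sum_{j<k}v_j^2\le C\mathcal A^2. \tag{3.16}$$

*Step 2: a corrected gradient of bounded variation.* The RIP does not apply to $X_{j+1}-X_j$, which may have full rank. We therefore eliminate the small singular values.

Let $\theta$ be the inverse of $g|_{[-1,1]}$, extended by $\pm1$ outside $[-g(1),g(1)]$. By (2.5), $\theta$ is odd, nondecreasing and $\frac92$-Lipschitz. The function $h(s)=s-\theta(g(s))$ is $6$-Lipschitz and vanishes on $[-1,1]$. Put

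$$z_j=y_j+\gamma^{-1}A\big(\theta(g(Z_j))\big)=A\big(X^\star/\lambda_j-h(Z_j)/\gamma\big),$$

$$\Psi_j(y)=y+\gamma^{-1}A\big(\theta(A^*y+Q_j)\big).$$

By Lemma 2.2, $\Psi_j$ is continuous and strongly monotone with modulus one. It is therefore a bijection of $\mathbb R^P$ with a $1$-Lipschitz inverse. Define $\tilde y_j=\Psi_j^{-1}(z_j)$ and $\tilde G_j=A^*\tilde y_j+Q_j$. Since $\sqrt L/\gamma\le4/\sqrt\rho$,

$$\|\tilde G_j-G_j\|_{(R)}\le\sqrt2\,\|z_j-\Psi_j(y_j)\|_2\le Cv_j/\sqrt\rho. \tag{3.17}$$

Let $j+1<k$ and $Y=Z_{j+1}$. Then

$$z_{j+1}-z_j=\gamma^{-1}A\big(h(Z_j)-h(qY)\big)+\gamma^{-1}A\big(h(qY)-qh(Y)\big)+(1-q)z_{j+1}.$$

The matrix $h(Z_j)-h(qY)$ has rank at most $R/2$. Also, (3.1) gives $(qY-Z_j)(4I+W(Z_j))=G_j-g(Z_j)$. So by the RIP, the first term has norm at most $Cv_j/\rho$.

By (2.5), $qg(s)\le g(qs)\le g(s)/q$ for $s\ge0$, and hence $|h(qs)-qh(s)|\le C(1-q)g(s)$. The other two terms thus have total norm at most

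$$C(1-q)\big(\|y_{j+1}\|_2+\rho^{-1/2}\|g(Y)\|_F\big)\le C(a_{j+1}+v_{j+1})/\rho.$$

Here we used $\|g(Y)\|_F\le\|G_{j+1}\|_F+v_{j+1}$ and (3.15).

Since $Q_{j+1}-Q_j=(1-q)Q_{j+1}$, we also have

$$\|\tilde y_{j+1}-\tilde y_j\|_2\le\|z_{j+1}-\Psi_{j+1}(\tilde y_j)\|_2\le\|z_{j+1}-z_j\|_2+Ca_{j+1}/\rho.$$

Together with (3.15)–(3.17), these estimates give

$$\max_{j<k}\|\tilde G_j\|_{(R)}+\sum_{j+1<k}\|\tilde G_{j+1}-\tilde G_j\|_{(R)}\le C\mathcal A. \tag{3.18}$$

*Step 3: the effective rank.* Put $\chi_j=\chi(Z_j)$. For $j\le k$, this matrix has rank at most $R/4$, and $\|\chi_j\|_F^2\le8\,\Xi(Z_j)$ by (3.2). By (3.3), (2.8) and (3.17),

$$\Xi(Z_{j+1})-\Xi(Z_j)\le\langle\tilde G_j,\chi_{j+1}-\chi_j\rangle+Cv_j^2/\rho\qquad(j<k).$$

Sum by parts and use (3.16) and (3.18). For $\bar\Xi=\max_{j\le k}\Xi(Z_j)$ we obtain

$$\bar\Xi\le2r_0+C\mathcal A\,\bar\Xi^{1/2}+C\mathcal A^2,$$

so $\bar\Xi\le C(r_0+\mathcal A^2)$. If $C_3$ is large enough, (3.4), (3.2), (2.8) and (3.15) now give

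$$r_{k+1}\le C\,\Xi(Z_k)+100\|G_k\|_{(R)}^2\le C(r_0+\mathcal A^2)\le R/4.$$

This completes the induction. □

The bound in Lemma 3.3 grows with the number of scales in the spectrum of $X^\star$. The following algorithm prevents this growth. It raises the level for $O(\log\rho)$ steps in each cycle, which resets the effective rank.

**Algorithm 1** (Proximal iteratively reweighted algorithm with periodic smoothing)

1. *Input:* $X_0$, $\rho$, a level $\mu_0>0$, a ratio $q\in(0,1)$ and an integer $K$.
2. *Initialization:* $t=0$, and $\ell$ is the least positive integer with $0.99^{-\ell}\ge\gamma$.
3. Apply (2.4) successively at the levels $\mu_t,\,q\mu_t,\dots,q^{K-1}\mu_t$. Set $\mu_{t+1}=q^K\mu_t$.
4. Apply (2.4) successively at the levels $0.99^{-\ell}\mu_{t+1},\,0.99^{1-\ell}\mu_{t+1},\dots,0.99^{-1}\mu_{t+1}$.
5. This ends cycle $t$. Output the current iterate, or increase $t$ by one and return to line 3.

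**Theorem 3.4** *For each $\delta\in(0,1)$ there are positive constants $c_0,C_K,C_\rho,C$ and an integer $C_R$, depending only on $\delta$, such that the following holds. Let $p\in[0,1]$, and let $A$ have RIP$(R,\delta)$ with $R=C_Rr$. Run Algorithm 1 from any $X_0$ with*

$$\rho\ge C_\rho L,\qquad q=1-c_0/\rho,\qquad K=\lceil C_K\rho\rceil,\qquad\mu_0\ge\rho\|X_0\|_F+\|X^\star\|_F.$$

*Then each cycle has at most $C\rho$ steps, and $\mu_t/C\le\mu_{t+1}\le\mu_t/2$. For every $t$ with $\sqrt r\,\mu_{t+1}\ge\nu$, all iterates $X$ of cycle $t$ satisfy*

$$\|X-X^\star\|_F\le C\sqrt r\,\mu_t.$$

*In particular, if $e=0$, the iterates converge linearly to $X^\star$.*

*Proof* Use choice (b) in (2.7), so that no constant depends on $p$. We choose $D\ge4$, then $C_K$, then an even $C_R$, and finally $C_\rho$. The last choice will ensure $\gamma\ge C_R^{3/2}$. Since $\omega\le M$, it follows that $\beta(\lambda)^2\le(M+2)r\lambda^2$ whenever $\nu\le\sqrt r\lambda$.

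We show by induction that the matrix $X$ at the start of cycle $t$ satisfies

$$N_{\mu_t/\gamma}(X)\le Dr,\qquad\Delta_{\mu_t}(X)\le Dr\mu_t^2. \tag{3.19}$$

Until the last paragraph, $C$ is independent of $D,C_K,C_R,C_\rho$.

For $t=0$, the effective rank is zero. Moreover,

$$\Delta_{\mu_0}(X_0)\le L\|X_0\|_F^2+2\|X^\star\|_F^2+\nu\big(\sqrt\rho\|X_0\|_F+\|X^\star\|_F\big)+\tfrac\gamma2\|X_0\|_F^2\le Cr\mu_0^2. \tag{3.20}$$

*Line 3.* Assume (3.19). Apply Lemma 3.3 with $\lambda_k=q^k\mu_t$ and

$$\beta_k^2=(M+2)r\lambda_k^2+Dr\mu_t^2q^{4k}.$$

Take $C_K=(\log D)/(2c_0)$, so that $Dq^{2K}\le1$. The ratio $\mathcal A^2/r$ is bounded in terms of $\delta$ and $D$. So the lemma applies once $C_R$ is large enough.

By (3.8), all iterates of line 3 have error at most $C\sqrt{Dr}\,\mu_t$. Put $\lambda=\mu_{t+1}$. Since $\beta_K^2\le(M+3)r\lambda^2$, the last of these iterates satisfies

$$N_{\lambda/\gamma}(X)\le R/4,\qquad\|X-X^\star\|_F^2+\gamma\|B\|_F^2\le Cr\lambda^2. \tag{3.21}$$

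*Line 4.* Relabel this iterate as $X_0$, and put $\lambda_j=0.99^{\,j-\ell}\lambda$ for $0\le j\le\ell$. Then $\lambda\le\lambda_0/\gamma\le2\lambda$ and $\ell\le C\sqrt\rho$. Let

$$E_j=X_j-X^\star,\qquad T_j=\Big(\sum_{i>R/2}\sigma_i(X_j)^2\Big)^{1/2}.$$

By (3.21) and Weyl's inequality,

$$\|E_0\|_F+\sqrt\rho\,T_0\le C\sqrt r\lambda,\qquad r_0\le r+\|E_0\|_F^2/\lambda^2\le Cr.$$

The bound on $r_0$ no longer involves $R$.

The following three inequalities hold, the second under the assumption $r_j\le R/2$:

$$\begin{aligned}\|E_{j+1}\|_F&\le\|E_j\|_F+\sqrt r\,\lambda_j/\gamma+\rho^{-1}\|\nabla f(X_j)\|_F,\\T_{j+1}&\le\tfrac67T_j+\rho^{-1}\|\nabla f(X_j)\|_F,\\\|A(E_j)\|_2&\le\sqrt2\,(\|E_j\|_F+T_j)+\sqrt L\,T_j.\end{aligned} \tag{3.22}$$

To prove them, put $d(x)=x/\big(1+\frac14w(\gamma x/\lambda_j)\big)$. By (2.4), $\|X_{j+1}-d(X_j)\|_F\le\rho^{-1}\|\nabla f(X_j)\|_F$. We have $|d(x)|\le|x|$ and $|d(x)-x|\le\lambda_j/\gamma$, so

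$$|d(x)-y|\le|x-y|+(\lambda_j/\gamma)\mathbf 1_{\{y\ne0\}}.$$

Lemma 2.2 and Minkowski's inequality give the first line of (3.22). The second follows from $|d(x)|\le\frac67|x|$ for $|x|\le\lambda_j/\gamma$. For the third, split off the tail of $X_j$ and apply the RIP to the rest of $E_j$.

Suppose that $r_i\le R/2$ for all $i<j$, and let $z=\max_{i\le j}\|A(E_i)\|_2$. Then $\|\nabla f(X_i)\|_F\le\sqrt L\,z+\sqrt\rho\,\nu$ for $i\le j$. Iterating the first two lines of (3.22) gives

$$\|E_i\|_F+\sqrt\rho\,T_i\le C\sqrt r\lambda+C\sqrt{L/\rho}\;z\qquad(i\le j).$$

By the third line, $z$ obeys a bound of the same form. If $C_\rho$ is large enough, we conclude that

$$\|E_i\|_F+\|A(E_i)\|_2+\sqrt\rho\,T_i\le C\sqrt r\lambda\qquad(i\le j). \tag{3.23}$$

Hence $\|G_i\|_{(R)}^2\le Cr\,0.99^{2(\ell-i)}$. By (3.4) and (2.8), for large $C_R$,

$$r_j\le r_0+100\sum_{i<j}\|G_i\|_{(R)}^2\le Cr\le R/2.$$

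By induction, these bounds hold up to $j=\ell$.

It remains to estimate $\Delta_\lambda(X_\ell)$. For the indices $i\le r_\ell$, use $|\varphi_\lambda'|\le2\lambda$ and Mirsky's inequality for singular values. For the other indices, use (2.6). This gives

$$\sum_i\big(\varphi_\lambda(\sigma_i(X_\ell))-\varphi_\lambda(\sigma_i^\star)\big)\le2\lambda\sqrt{r_\ell}\,\|E_\ell\|_F+R\lambda^2/\gamma+\gamma T_\ell^2\le Cr\lambda^2.$$

By (3.23), also

$$f(X_\ell)-f(X^\star)\le\tfrac12\|A(E_\ell)\|_2^2+\nu\big(\|E_\ell\|_F+T_\ell+\sqrt\rho\,T_\ell\big)\le Cr\lambda^2.$$

These constants, and the one in (3.20), do not depend on $D$. Taking $D$ large enough therefore proves (3.19) for $t=0$ and carries it from $t$ to $t+1$. The statements on the cycle length and on $\mu_{t+1}/\mu_t=q^K$ follow from the choices of $K$ and $\ell$. □

**Remark 3.5** Theorem 3.4 has the following consequences.

1. If $e=0$ and $\rho=C_\rho L$, the error falls below $\eta\mu_0$ after $O(L\log(2r/\eta))$ steps, for any $\eta\in(0,1)$. Splitting a matrix into orthogonal pieces of rank at most $R$ shows that $L\le2\lceil n/R\rceil$. So this count is $O((n/r)\log(2r/\eta))$.
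2. If $0<\nu\le\sqrt r\mu_1$, the last cycle with $\sqrt r\mu_{t+1}\ge\nu$ has error at most $C\nu$. One may take $\nu=\sqrt2\|e\|_2$. If also $\rho\ge n/r$, one may take $\nu=\sqrt R\,\sigma_1(A^*e)$, which gives the error order known for the convex estimators in [3].
3. Let $A$ have independent $N(0,1/P)$ entries. By [3, Theorem 2.3], it has RIP$(R,1/2)$ with probability at least $1-Ce^{-cP}$ when $P\ge CRm$, for absolute constants $C,c>0$. Thus $O(rm)$ measurements suffice for all targets of rank at most $r$ and all $p\in[0,1]$ at once.

If the level is never raised, the same method loses at most a logarithm of the condition number.

**Theorem 3.6** *Let $0<p<1$ and $0<\delta<1$. There are $c_0,C>0$, depending only on $p$ and $\delta$, such that the following holds. Let $J\le\min\{r,2+\log_2\kappa\}$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain a singular value of $X^\star$. Let $A$ have RIP$(R,\delta)$ with $R\ge CrJ$, and let $\rho\ge L$. Run (2.4) from any $X_0$ at the levels*

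$$\lambda_k=(1-c_0/\rho)^k\lambda_0,\qquad\lambda_0\ge\rho\|X_0\|_F+\|X^\star\|_F.$$

*Then $\|X_k-X^\star\|_F\le C\sqrt r\,\lambda_k$ for every $k$ with $\sqrt r\,\lambda_k\ge\nu$.*

*Proof* Use choice (a) in (2.7), and fix $K$ with $\sqrt r\lambda_K\ge\nu$. Put $q=1-c_0/\rho$ and $\bar\omega(t)=\min\{t,t^{2p-2}\}$, so that $\omega\le C\bar\omega$. Define

$$\beta_k^2=\nu^2+Cr\lambda_0^2q^{4k}+C\lambda_k^2\sum_i\bar\omega(\sigma_i^\star/\lambda_k).$$

When $k$ increases by one, each term is multiplied by a factor in $[q^4,1]$. With (3.20), this verifies (3.13). Also $r_0=0$.

Let $d_j$ be the number of singular values of $X^\star$ in $[2^j,2^{j+1})$. Then

$$a_k\le\nu/\lambda_k+C\sqrt r\,q^k+C\sum_j\sqrt{d_j}\,\min\big\{(2^j/\lambda_k)^{1/2},(2^j/\lambda_k)^{p-1}\big\}.$$

Summing the geometric series in $k$ gives

$$\mathcal A\le C\Big(\sqrt r+\sum_j\sqrt{d_j}\Big)\le C\sqrt{rJ}.$$

Lemma 3.3 and (3.8) yield $\|X_K-X^\star\|_F\le C\beta_K\le C\sqrt r\lambda_K$. □

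Finally, we treat constant parameters, which is the setting of [1].

**Theorem 3.7** *Let $0<p<1$ and $0<\delta<1$. There are $c,c_0,C>0$, depending only on $p$ and $\delta$, such that the following holds. Let $X^\star$ have rank exactly $r$, let $A$ have RIP$(R,\delta)$, and let $\lambda>0$. Suppose that*

$$\rho\ge\max\{L,\ r^{1/(2-2p)}\},\qquad\nu/c\le\lambda\le c\,\sigma_r^\star,\qquad R\ge C\|X^\star\|_F^2/\lambda^2.$$

*Run (1.5) from $X_0=0$ with the constant parameters (2.2). Then, for all $k\ge0$,*

$$\|X_k-X^\star\|_F\le C\Big[\Big(1-\frac{c_0}\rho\Big)^{2k}\|X^\star\|_F+\nu+\sqrt r\,\lambda\Big(\frac\lambda{\rho\sigma_r^\star}\Big)^{1-p}\Big].$$

*For $\lambda=c\sigma_r^\star$, the required order is $O(r\kappa^2)$.*

*Proof* Use choice (a) in (2.7), and take $c<1/M$. Then $\sigma_r^\star>M\lambda$, so

$$\beta(\lambda)\le\nu+4\sqrt r\,\lambda\Big(\frac\lambda{\rho\sigma_r^\star}\Big)^{1-p}\le(c+4c^{1-p})\lambda.$$

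Put $\beta_k^2=\beta(\lambda)^2+2q_0^{4k}\|X^\star\|_F^2$. Since

$$\Delta_\lambda(0)\le\|X^\star\|_F^2+\nu\|X^\star\|_F\le2\|X^\star\|_F^2,$$

condition (3.13) holds. Let $K$ be the first index with $q_0^{2K}\|X^\star\|_F\le c\lambda$. For $k\ge K$ we have $a_k\le3c+4c^{1-p}$. Fix $c$ so small that the right side of (3.15) is then at most $0.1$.

We have $K\le C\rho\log(\|X^\star\|_F/(c\lambda))$, and hence $\mathcal A\le C\|X^\star\|_F/\lambda$. Also $r\le\|X^\star\|_F^2/\lambda^2$ and $r_0=0$. So Lemma 3.3 applies with $q=1$ up to the index $K$.

Now let $k\ge K$, and suppose that $r_j\le R/4$ for all $j\le k$. In the proof of Lemma 3.3, the bounds $H_k\le C_4\beta_k^2$ and (3.15) use only this hypothesis, $r\le R/4$ and (3.13). Thus $\sigma_1(G_k)\le0.1$, and (3.4) gives $r_{k+1}\le r_k$. By induction, $H_k\le C_4\beta_k^2$ for all $k$. The claim follows from (3.8). □

## 4 Conclusion

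With a periodically raised smoothing parameter, the proximal iteratively reweighted iteration recovers every matrix of rank at most $r$ under an RIP of order $O(r)$. It does so at a linear rate, down to the noise level, and with constants independent of $p\in[0,1]$ and of the condition number. For $0<p<1$, geometric and constant schedules succeed under the stronger hypotheses of Theorems 3.6 and 3.7. The latter theorem locates the stationary points that the algorithm of [1] reaches from zero.

The constants have not been optimized. The results do not cover entrywise sampling, which lacks the RIP. We have not determined whether the factor $J$ is needed for a monotone schedule.
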